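\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\MP}{{\mathcal P}}
\newcommand{\aff}{\operatorname{aff}}

\title[Simplex faces and the error of grid search]{Simplex faces and the error of grid search over lattice polytopes of bounded facet width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization, Grid search, Compressed polytopes, Carath\'eodory's theorem}
\subjclass[2020]{90C26, 52B20, 90C57}

\begin{document}
\begin{abstract}
Grid search approximates the minimum of a polynomial over a lattice polytope by its minimum over the rational points with denominator $r$. For fixed degree the relative error is $O(1/r)$ uniformly in the dimension, and $O(1/r^2)$ with a constant that may grow with the dimension. We determine when the faster rate holds uniformly on all faces, for polytopes of bounded facet width. Suppose that the facet width is at most $w$ and that the largest simplex face has $s$ vertices. Then the worst relative error over all faces and all polynomials of degree at most $d$, where $d\ge2$, has order $\min\{1/r,s/r^2\}$, with constants depending only on $d$ and $w$. Hence a class of bounded facet width that is closed under taking faces has rate exactly $1/r$ or exactly $1/r^2$. Without the width bound, every exponent in between occurs. The main step is a dimension-free theorem of Carath\'eodory type: every point of the polytope is a convex combination of vertices with one weight at least $1/(w^2s)$. For $w=1$ this is optimal for each polytope. For totally unimodular systems with bounded slacks, the dichotomy holds without closure under faces.
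\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $P\subseteq\oR^n$ be a lattice polytope, that is, a polytope whose vertex set $V$ is contained in $\oZ^n$. We always assume $\dim P\ge1$. For a real polynomial $f$, put
\[
\underline f:=\min_{x\in P}f(x),\qquad \overline f:=\max_{x\in P}f(x).
\]
Grid search replaces $\underline f$ by
\[
f_{P(r)}:=\min_{x\in P(r)}f(x),\qquad\text{where } P(r):=\{x\in P: rx\in\oZ^n\}
\]
and $r\ge1$ is an integer. For $d\ge2$, its worst-case relative error is
\[
\rho_{r,d}(P):=\sup_f\ \frac{f_{P(r)}-\underline f}{\overline f-\underline f},
\]
where $f$ ranges over the polynomials of degree at most $d$ that are not constant on $P$.

\subsection*{Known approximation results}
Most of the literature concerns the standard simplex $\Delta_n=\{x\in\oR^n_+:\sum_ix_i=1\}$, and it contains two kinds of estimates.

Estimates of the first kind have order $1/r$ and do not involve the dimension. Bomze and de Klerk \cite{BK02} proved $\rho_{r,2}(\Delta_n)\le 1/r$, and de Klerk, Laurent and Parrilo \cite{KLP06} obtained $O(1/r)$ for every fixed degree. Nesterov \cite{Nes03} introduced a probabilistic approach, based on averages of independent random vertices, which also applies to other polytopes.

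Estimates of the second kind have order $1/r^2$, with a constant depending on the instance. De Klerk, Laurent and Sun \cite{KLS15} used sampling without replacement to bound the relative error of a quadratic form on $\Delta_n$ by $m/r^2$, where $m$ is the denominator of a minimizer. They obtained the same rate in any degree when a rational minimizer exists. That assumption was removed in \cite{KLSV17}, and the hypercube is treated in \cite{KLLS17}. More generally, the Shapley--Folkman lemma combined with sampling gives bounds of order $(\dim P)/r^2$; see Bonnans et al.\ \cite{BLOPW23} for this idea.

On the simplex, the factor $\dim P$ is necessary. On the hypercube, it can be removed by rounding each coordinate separately. Thus the question behind \cite{KLS15}, whether the true rate is $1/r$ or $1/r^2$, has an answer in high dimension that depends on the shape of the feasible region. Our aim is to identify the feature of the polytope that decides it.

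\subsection*{Contribution of this paper}
Write
\begin{equation}\label{descr}
P=\{x\in\aff P:\ \ell_j(x)\ge0\ \ (j\in[N])\},
\end{equation}
where the $\ell_j$ are affine functions with integer coefficients. For an integer $w\ge1$, we say that $P$ has \emph{facet width at most $w$} if the $\ell_j$ can be chosen so that $\ell_j\le w$ on $P$. This property passes to faces. The polytopes of facet width one are the \emph{compressed} polytopes \cite{Sul06}. Up to affine equivalence they are the $2$-level polytopes, for which the first theta body is exact \cite{GPT10}. They include products of simplices, hypersimplices, Birkhoff polytopes, order polytopes and stable set polytopes of perfect graphs.

Let $s(P)$ be the largest number of vertices of a face of $P$ that is a simplex, and set
\[
\rho^*_{r,d}(P):=\max\{\rho_{r,d}(F):\ F\text{ is a face of }P,\ \dim F\ge1\}.
\]
Here $P$ counts as a face of itself. Our main result, Theorem \ref{thmmain}, states that
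\begin{equation}\label{law}
\rho^*_{r,d}(P)=\Theta\left(\min\left\{\frac1r,\ \frac{s(P)}{r^2}\right\}\right)
\end{equation}
whenever $P$ has facet width at most $w$, with constants depending only on $d$ and $w$. For compressed polytopes and $d=2$, our upper and lower bounds differ by a factor $4$ (Corollary \ref{corquad}).

It follows that a class of bounded facet width that is closed under taking faces has rate $\Theta(1/r)$ if it contains simplices of all dimensions, and rate $\Theta(1/r^2)$ otherwise (Corollary \ref{cordich}). In such classes the simplex is therefore the only obstruction to a dimension-free version of the theorem of \cite{KLS15}. Without the width bound, all rates $r^{-\alpha}$ with $1<\alpha<2$ occur (Example \ref{exinter}).

The geometric content of (\ref{law}) is Theorem \ref{thmheavy}. By Carath\'eodory's theorem, each point of $P$ is a convex combination of vertices in which some weight is at least $1/(\dim P+1)$. We show that $\dim P+1$ may be replaced by $w^2s(P)$. For a compressed polytope, the best possible replacement is exactly $s(P)$ (Theorem \ref{thmcompressed}). Two further consequences are an approximate Carath\'eodory theorem valid in every norm, and a bound in terms of $w$ and $s(P)$ on the dilation needed to make $P$ normal (Corollary \ref{corgeom}).

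Finally, for polytopes given by totally unimodular systems with bounded slacks, we estimate $\rho_{r,d}(P)$ itself by the value of a linear program. For these polytopes the dichotomy holds in every class, closed under faces or not (Theorem \ref{thmtu} and Corollary \ref{cortu}).

\subsection*{Schneider's index and sampling}
Let $c(P)$ be the least real number $c\ge0$ such that
\begin{equation}\label{schneider}
(c+1)P=V+cP.
\end{equation}
This is the non-convexity index of the set $V$, introduced by Schneider \cite{Sch75}; see also \cite{FMMZ18}. Identity (\ref{schneider}) says that every point of $P$ is a convex combination of vertices with one weight at least $1/(c+1)$, and it holds for all $c\ge c(P)$. The barycenter of a simplex face has only one such representation. Together with Carath\'eodory's theorem, this gives
\begin{equation}\label{trivial}
s(P)-1\le c(P)\le\dim P.
\end{equation}

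The next two lemmas convert a bound on $c(P)$ into an error estimate. Their ingredients are standard, and the sampling argument follows \cite{Nes03,BLOPW23}. Throughout, $C_d:=8d^2(d-1)^2$. We make no attempt to optimize the dependence on $d$.

\begin{lemma}\label{lemhess}
Let $f$ have degree at most $d$. For all $z\in P$ and $v\in P-P$,
\[
|v^T\nabla^2f(z)v|\le 2C_d(\overline f-\underline f).
\]
\end{lemma}

\begin{proof}
Put $q(v)=v^T\nabla^2f(z)v$. Markov's inequality states that $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$ for univariate polynomials $p$ of degree at most $d$. For $a\in P$, apply it to
$p(t)=f(z+t(a-z))-(\overline f+\underline f)/2$ and then to $p'$. This gives
\[
|q(a-z)|=|p''(0)|\le 2d^2(d-1)^2(\overline f-\underline f).
\]
The claim follows from the identity $q(a-b)=2q(a-z)+2q(b-z)-4q(\frac{a+b}2-z)$.
\end{proof}

\begin{lemma}\label{lemupper}
For every integer $k\ge c(P)$,
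\[
\rho_{r,d}(P)\le C_d\,\frac{\min\{r,k\}}{r^2}\qquad\text{and}\qquad \rho_{r,2}(P)\le\frac{\min\{r,k\}}{r^2}.
\]
\end{lemma}

\begin{proof}
Let $x^*$ minimize $f$ over $P$ and put $m=\min\{r,k\}$. Applying (\ref{schneider}) $r-m$ times, we write $rx^*=p+mu$, where $p$ is a sum of $r-m$ vertices and $u\in P$. Let $B_1,\dots,B_m$ be independent, identically distributed random vertices with mean $u$, and define
\[
X_i:=\frac1r\bigl(p+B_1+\dots+B_i+(m-i)u\bigr)\in P\qquad(0\le i\le m).
\]
Then $X_0=x^*$ and $X_m\in P(r)$. The increment $X_i-X_{i-1}=(B_i-u)/r$ has mean zero and is independent of $X_{i-1}$. By Taylor's theorem and Lemma \ref{lemhess},
\[
\oE f(X_i)-\oE f(X_{i-1})\le C_d(\overline f-\underline f)/r^2.
\]
If $f$ is quadratic, the left-hand side equals $(\oE f(B_i)-f(u))/r^2$, which is at most $(\overline f-\underline f)/r^2$. Sum over $i$ and use $f_{P(r)}\le\oE f(X_m)$.
\end{proof}

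\subsection*{The error on a simplex face}
All our lower bounds use the fact that $r\ell_j(x)$ is an integer when $x\in P(r)$.

\begin{lemma}\label{lemlower}
If $P$ has facet width at most $w$, then
\[
\rho^*_{r,d}(P)\ge\frac{\min\{r,s(P)-1\}}{4w^2r^2}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a simplex face with $s=s(P)$ vertices. Each facet of $S$ is cut out by one of the functions in (\ref{descr}). After renumbering, the restriction of $\ell_i$ to $S$ is therefore $t_i$ times the $i$-th barycentric coordinate, where $1\le t_i\le w$ and $i\in[s]$. Put $m=\min\{r,s-1\}$ and
\[
f=\sum_{i=1}^m\left(\ell_i-\frac1{2r}\right)^2 .
\]
Since $m<s$ and $\sum_{i\le m}1/(2rt_i)\le1$, the minimum of $f$ over $S$ is $0$. On $S(r)$ each square is at least $1/(4r^2)$. Finally, $f$ is convex, and its value at a vertex of $S$ is either $t_i^2-t_i/r+m/(4r^2)$ or $m/(4r^2)$. Hence $f\le w^2$ on $S$.
\end{proof}

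\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$, and $\aff P$ for the affine hull of $P$. Sums of sets are Minkowski sums. Whenever $P$ has facet width at most $w$, the description (\ref{descr}) is chosen with $\ell_j\le w$ on $P$. A set $J\subseteq[N]$ \emph{covers} a face $F$ if every vertex $a$ of $F$ has $\ell_j(a)>0$ for some $j\in J$. By integrality, this implies $\sum_{j\in J}\ell_j\ge1$ on $F$. If $J$ is an inclusion-minimal cover of $F$, then each $j\in J$ has a \emph{private vertex}, that is, a vertex $a_j$ of $F$ with $\ell_j(a_j)>0$ and $\ell_i(a_j)=0$ for all $i\in J\setminus\{j\}$.

The \emph{order polytope} of a finite poset consists of the vectors $x$ with entries in $[0,1]$ such that $x_p\le x_q$ whenever $p\prec q$. Its vertices are the incidence vectors $\chi^U$ of the upward closed sets $U$ \cite{Sta86}.

\subsection*{Structure}
Section \ref{seccomp} treats compressed polytopes, where the argument is shortest and $c(P)$ can be found exactly. Section \ref{sectu} deals with totally unimodular systems. The main theorem is proved in Section \ref{secgen}. The Appendix shows that the upper bound of Section \ref{sectu} has the right order.

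\section{Quadratic optimization over compressed polytopes}\label{seccomp}

For compressed polytopes, the lower bound in (\ref{trivial}) is always an equality.

\begin{theorem}\label{thmcompressed}
If $P$ is compressed, then $c(P)=s(P)-1$.
\end{theorem}

\begin{proof}
Put $s=s(P)$, fix $x\in P$, and let $J=\{j:\ell_j(x)<1/s\}$. We claim that $J$ does not cover $P$.

Suppose that it does, and let $I\subseteq J$ be a minimal cover. Since $\sum_{j\in I}\ell_j(x)\ge1$, we have $|I|>s$. The face $F$ on which $\sum_{j\in I}\ell_j=1$ contains the private vertices. So the map $L=(\ell_j)_{j\in I}$ sends $F$ onto the standard simplex in $\oR^I$, and it sends vertices to unit vectors.

Let $y$ be an extreme point of the fiber $\{y\in F:\ell_j(y)=1/|I|\ \ (j\in I)\}$, and let $G$ be the smallest face containing $y$. Then $L$ is injective on $\aff G$, since otherwise $y$ could be moved in two opposite directions within the fiber. The vertices of $G$ thus map to distinct unit vectors. All unit vectors occur, because $L(y)$ is positive. Hence $G$ is a simplex with $|I|>s$ vertices, a contradiction.

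By the claim, some vertex $a$ has $\ell_j(a)=0$ for all $j\in J$. For $j\notin J$ we have $s\ell_j(x)\ge1\ge\ell_j(a)$. So the point $u=(sx-a)/(s-1)$ of $\aff P$ satisfies all inequalities in (\ref{descr}), and $sx=a+(s-1)u\in V+(s-1)P$. This proves $c(P)\le s-1$, and (\ref{trivial}) gives the reverse inequality.
\end{proof}

A face $F$ of a compressed polytope $P$ is compressed and satisfies $s(F)\le s(P)$. Lemmas \ref{lemupper} and \ref{lemlower} therefore give the following estimate.

\begin{corollary}\label{corquad}
If $P$ is compressed, then for all $r\ge1$,
\[
\frac{\min\{r,s(P)-1\}}{4r^2}\le\rho^*_{r,2}(P)\le\frac{\min\{r,s(P)-1\}}{r^2}.
\]
\end{corollary}

A product of polytopes of small dimension has small $s(P)$. The next example shows that much less structured polytopes can have small $s(P)$ as well.

\begin{example}
Order the points and lines of a finite projective plane by placing a point below a line when the two are \emph{not} incident. Let $P$ be the order polytope. We show that $s(P)\le6$.

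Since $\chi^U+\chi^{U'}=\chi^{U\cup U'}+\chi^{U\cap U'}$, the vertices of a simplex face correspond to a chain $U_0\subset\dots\subset U_{s-1}$. Put $D_i=U_i\setminus U_{i-1}$. For $1\le i\le s-2$, some point in $D_{i+1}$ lies below some line in $D_i$. Indeed, otherwise $U_{i-1}\cup D_{i+1}$ is upward closed, and the same identity makes it an additional vertex of the face. If $s\ge7$, we can therefore choose a point in each of $D_2,D_3$ and a line in each of $D_4,D_5$. As $U_3$ is upward closed, both points are incident with both lines, which is impossible.

So, whatever the size of the plane, every point of $P$ has a representation with a vertex weight of at least $1/6$. Moreover, the relative error for quadratics is at most $5/r^2$ on every face.
\end{example}

\section{Polynomial optimization over totally unimodular systems}\label{sectu}

A polytope can have a much smaller relative error than some of its faces, because the range $\overline f-\underline f$ shrinks when one passes to a face. In this section we estimate $\rho_{r,d}(P)$ itself for polytopes
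\begin{equation}\label{tu}
P=\{x\in\oR^n:Ax\le b\},\qquad A\text{ totally unimodular},\quad b\text{ integral}.
\end{equation}
Here we take $\ell_1,\dots,\ell_N$ to be those slacks $b_j-A_jx$ that do not vanish identically on $P$. Define $\tau=\tau(P)>0$ by the linear program
\begin{equation}\label{tau}
\frac1\tau=\max_{z\in P}\ \min_{j\in[N]}\ell_j(z).
\end{equation}
When the $\ell_j$ are the primitive facet functions, $\tau$ is the $\mathbb Q$-codegree of \cite{DHNP13}.

\begin{theorem}\label{thmtu}
Let $P$ be as in (\ref{tu}), with all slacks at most $w$ on $P$. For all $r\ge1$ and $d\ge2$,
\[
\frac{\min\{r,\tau\}}{16w^2r^2}\le\rho_{r,d}(P)\le C_d\,\frac{\min\{r,\tau^2\}}{r^2}.
\]
\end{theorem}

\begin{proof}
Let $z$ attain the maximum in (\ref{tau}).

\emph{Upper bound.} Lemma \ref{lemupper} gives the bound $C_d/r$. Now let $x^*$ minimize $f$ and put $y=rx^*$. The polytope $\{u:\lfloor Ay\rfloor\le Au\le\lceil Ay\rceil\}$ contains $y$ and lies in $rP$. Its vertices are integral by the Hoffman--Kruskal theorem \cite[Chapter 19]{Sch86}. Let $Y$ be a random vertex of it with mean $y$, and put $v=Y-y$. Then $v$ is parallel to $\aff P$ and $\|Av\|_\infty\le1$. Hence $z\pm v/\tau\in P$, and so $2v/\tau\in P-P$. Taylor's theorem and Lemma \ref{lemhess} give
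\[
f_{P(r)}-\underline f\le\oE f(Y/r)-f(x^*)\le C_d\frac{\tau^2}{4r^2}(\overline f-\underline f).
\]

\emph{Lower bound.} By linear programming duality there are $u_j\ge0$ with $\sum_ju_j=\tau$ and $\sum_ju_j\ell_j\le1$ on $P$. Equality holds at $z$, which lies in the relative interior of $P$. Thus
\[
\sum_ju_j\ell_j=1\ \text{ on }P,\qquad \ell_j(z)=1/\tau\ \text{ whenever }u_j>0.
\]
In particular, $0\le\sum_ju_j\ell_j^2\le w$ on $P$. We distinguish three cases.

If $\tau\ge2r$, take $f=\sum_ju_j\ell_j^2$. Then $f(z)=1/\tau\le1/(2r)$. On $P(r)$ we have $\ell_j^2\ge\ell_j/r$, and hence $f\ge1/r$. So $\rho_{r,d}(P)\ge1/(2wr)$.

If $2\le\tau<2r$, choose a vertex $a$ and put
\[
x^*=\frac{\tau}{2r}z+\left(1-\frac\tau{2r}\right)a,\qquad f=\sum_ju_j\bigl(\ell_j-\ell_j(x^*)\bigr)^2.
\]
Then $\underline f=0$ and $\overline f\le2w$. The indices with $\ell_j(a)>0$ have total weight at most $\sum_ju_j\ell_j(a)=1$. The other indices have total weight at least $\tau-1\ge\tau/2$, and those of positive weight satisfy $\ell_j(x^*)=1/(2r)$. So $f_{P(r)}\ge\tau/(8r^2)$ and $\rho_{r,d}(P)\ge\tau/(16wr^2)$.

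If $\tau<2$, take $f=(\ell_j-\frac1{2r})^2$, where $\ell_j$ defines a facet. This gives $\rho_{r,d}(P)\ge1/(4w^2r^2)$, which suffices.
\end{proof}

\begin{corollary}\label{cortu}
Fix $d\ge2$, and let $\MP$ be a nonempty class of polytopes of the form (\ref{tu}) whose slacks are uniformly bounded. Then $\sup_{P\in\MP}\rho_{r,d}(P)$ is $\Theta(1/r^2)$ if $\tau$ is bounded on $\MP$, and $\Theta(1/r)$ otherwise.
\end{corollary}

\begin{example}
In each of the following cases $w=1$.
\begin{itemize}
\item[(i)] The perfect matching polytope of a $k$-regular bipartite graph, $k\ge2$, has $\tau=k$. Its relative error is $O(k^2/r^2)$ for fixed $d$, however large the graph is.
\item[(ii)] The hypersimplex $\{x\in[0,1]^n:\sum_ix_i=k\}$, $0<k<n$, has $\tau=n/\min\{k,n-k\}$.
\item[(iii)] The order polytope of a poset whose longest chain has $k$ elements has $\tau=k+1$.
\end{itemize}
For the zigzag order $x_1\le x_2\ge x_3\le x_4\ge\cdots$ we get $\tau=3$, although the equations $x_{2i}=x_{2i+1}$ define simplex faces of unbounded dimension. So $\rho^*_{r,d}$ cannot be replaced by $\rho_{r,d}$ in (\ref{law}).
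\end{example}

Neither power of $\tau$ in Theorem \ref{thmtu} can be improved. The simplex $\Delta_k$ has $\tau=k$ and attains the lower bound up to a factor depending on $d$, by (\ref{trivial}) and Lemma \ref{lemupper}. Order polytopes attaining the upper bound are given in Appendix \ref{app}.

\section{Polynomial optimization over polytopes of bounded facet width}\label{secgen}

We now turn to the main result.

\begin{theorem}\label{thmmain}
Let $P$ be a lattice polytope of facet width at most $w$. For all $r\ge1$ and $d\ge2$,
\[
\frac{\min\{r,s(P)-1\}}{4w^2r^2}\le\rho^*_{r,d}(P)\le C_d\,\frac{\min\{r,w^2s(P)-1\}}{r^2}.
\]
\end{theorem}

It will follow from an extension of Theorem \ref{thmcompressed}.

\begin{theorem}\label{thmheavy}
Let $P$ be a lattice polytope of facet width at most $w$. Then
\[
s(P)\le c(P)+1\le w^2s(P).
\]
\end{theorem}

For $w\ge2$ the proof of Theorem \ref{thmcompressed} breaks down, because the face $G$ obtained from a minimal cover need not be a simplex. However, the functions that attain the largest permitted value on $G$ still single out a simplex face, so there are at most $s(P)$ of them. Setting them to zero lowers the largest value by one, and the argument can be repeated.

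To keep track of the loss at each step we use cones. Write $\hat x=(x,1)$. For a face $F$, let $K(F)$ be the convex cone generated by $\{\hat x:x\in F\}$, with $K(\emptyset)=\{0\}$. Extend each $\ell_j$ linearly by $\ell_j(\hat x)=\ell_j(x)$, and let $|y|$ denote the last coordinate of $y\in K(F)$.

\begin{lemma}\label{lemkey}
Let $F$ be a face of $P$, possibly empty, and let $J$ cover $F$. Let $k\ge0$ be an integer such that $\ell_j\le k$ on $F$ for all $j\in J$. Then
\begin{equation}\label{lp}
\mu:=\max\{|y|:\ y\in K(F),\ \ell_j(y)\le1\ \ (j\in J)\}\le k\,s(P).
\end{equation}
\end{lemma}

\begin{proof}
The feasible region in (\ref{lp}) is a polytope, since $|y|\le\sum_{j\in J}\ell_j(y)$ on $K(F)$. We use induction on $k$. If $F$ is empty then $\mu=0$, and this includes the case $k=0$. So let $F\ne\emptyset$ and $k\ge1$. Replacing $J$ by a smaller cover cannot decrease $\mu$, so we may assume that $J$ is minimal.

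\emph{Step 1: a face on which the $\ell_j$ are coordinates.} By linear programming duality there are $u_j\ge0$ with
\[
\sum_{j\in J}u_j=\mu,\qquad \sum_{j\in J}u_j\ell_j\ge1\ \text{ on }F.
\]
Evaluating at the private vertices shows that
\begin{equation}\label{ulow}
u_j\ge1/k\qquad(j\in J).
\end{equation}
Let $y$ be an optimal extreme point of (\ref{lp}), and let $G$ be the smallest face of $F$ with $y\in K(G)$. Then $y$ lies in the relative interior of $K(G)$.

The map $L=(\ell_j)_{j\in J}$ is injective on the linear span of $K(G)$. Indeed, for a nonzero vector $v$ in its kernel, both $y+\varepsilon v$ and $y-\varepsilon v$ would be feasible for small $\varepsilon>0$. Moreover,
\[
\mu=|y|\le\sum_{j\in J}u_j\ell_j(y)\le\mu .
\]
A linear function that is nonnegative on $K(G)$ and vanishes at a relative interior point vanishes on $K(G)$. Therefore
\begin{equation}\label{tight}
\sum_{j\in J}u_j\ell_j=1\quad\text{on }G.
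\end{equation}

\emph{Step 2: few functions reach the value $k$ on $G$.} Let $I$ be the set of $j\in J$ for which $G$ has a vertex $b_j$ with $\ell_j(b_j)=k$. By (\ref{ulow}) and (\ref{tight}), such a vertex satisfies $\ell_i(b_j)=0$ for all $i\in J\setminus\{j\}$. So the points $b_j$ $(j\in I)$ are affinely independent, and they lie in the face
\[
S:=\{x\in G:\ \ell_i(x)=0\ \ (i\in J\setminus I)\}.
\]
For $x\in S$, the vectors $\hat x$ and $\sum_{j\in I}\frac{\ell_j(x)}k\hat b_j$ have the same image under $L$, and hence are equal. Thus $S$ is the simplex with vertices $b_j$ $(j\in I)$. Since $S$ is a face of $P$, we conclude that $|I|\le s(P)$.

\emph{Step 3: induction.} Consider the face
\[
G':=\{x\in G:\ \ell_j(x)=0\ \ (j\in I)\}.
\]
It is covered by $J$, and $\ell_j\le k-1$ on $G'$ for all $j\in J$. Write $y=\sum_a\lambda_a\hat a$, where $a$ runs over the vertices of $G$ and $\lambda_a\ge0$. Let $y'$ be the part of this sum that comes from vertices of $G'$. Then $\ell_j(y')\le1$ for $j\in J$, so $|y'|\le(k-1)s(P)$ by the induction hypothesis. Every other vertex $a$ of $G$ has $\sum_{j\in I}\ell_j(a)\ge1$. Hence
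\[
|y|-|y'|\le\sum_{j\in I}\ell_j(y)\le|I|\le s(P),
\]
and $\mu=|y|\le k\,s(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmheavy}]
The lower bound is (\ref{trivial}). Put $s=s(P)$ and $M=w^2s$. Fix $x\in P$ and let
\[
J=\{j:\ \ell_j(x)<1/(ws)\}.
\]
Suppose that $J$ covers $P$. Then $\beta=\max_{j\in J}\ell_j(x)$ is positive, and $\hat x/\beta$ is feasible in (\ref{lp}) with $F=P$ and $k=w$. Lemma \ref{lemkey} gives $1/\beta\le ws$, contrary to the definition of $J$.

So some vertex $a$ has $\ell_j(a)=0$ for all $j\in J$. For $j\notin J$ we have $M\ell_j(x)\ge w\ge\ell_j(a)$. It follows that $u=(Mx-a)/(M-1)$ belongs to $P$, and $Mx=a+(M-1)u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
The lower bound is Lemma \ref{lemlower}. Every face $F$ of positive dimension has facet width at most $w$ and satisfies $s(F)\le s(P)$. By Theorem \ref{thmheavy}, we may apply Lemma \ref{lemupper} to $F$ with $k=w^2s(P)-1$.
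\end{proof}

The rounding in these proofs is explicit. Any vertex of the face $\{\ell_j=0\ (j\in J)\}$ can serve as $a$, so each vertex is found by solving one linear program.

Call a class of polytopes \emph{closed under taking faces} if it contains all faces of positive dimension of its members. For such a class, the suprema of $\rho_{r,d}$ and $\rho^*_{r,d}$ agree. Since $s(P)\ge2$ always holds, Theorem \ref{thmmain} gives the following dichotomy.

\begin{corollary}\label{cordich}
Fix $d\ge2$. Let $\MP$ be a nonempty class of lattice polytopes of bounded facet width that is closed under taking faces. Then
\[
\sup_{P\in\MP}\rho_{r,d}(P)=
\begin{cases}
\Theta(1/r)&\text{if $\MP$ contains simplices of arbitrarily large dimension,}\\
\Theta(1/r^2)&\text{otherwise.}
\end{cases}
\]
\end{corollary}

In particular, on such a class a uniform bound $o(1/r)$ for quadratics already implies a uniform bound $O(1/r^2)$ in every fixed degree.

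Theorem \ref{thmheavy} also removes the dimension from two classical geometric statements.

\begin{corollary}\label{corgeom}
Let $P$ be a lattice polytope of facet width at most $w$, and put $k=w^2s(P)-1$.
\begin{itemize}
\item[(i)] For each $x\in P$ there is a sequence of vertices $a_1,a_2,\dots$ such that, for every $r\ge1$ and every norm,
\[
\Bigl\|x-\frac1r\sum_{i=1}^ra_i\Bigr\|\le\frac kr\,\max_{u,v\in P}\|u-v\|.
\]
\item[(ii)] For each integer $m\ge k$ the polytope $mP$ is normal: for all integers $p\ge1$, every lattice point of $pmP$ is a sum of $p$ lattice points of $mP$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Put $u_0=x$. By (\ref{schneider}) we can successively choose $a_i\in V$ and $u_i\in P$ with $x+ku_{i-1}=a_i+ku_i$. Summing gives $rx-\sum_{i\le r}a_i=k(u_r-x)$.

(ii) By (\ref{schneider}), a lattice point of $pmP$ is a sum of $(p-1)m$ vertices and one point of $mP$. The latter is necessarily a lattice point. Arrange the vertices in $p-1$ groups of size $m$.
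\end{proof}

Part (ii) is classical with $\dim P-1$ in place of $k$ \cite{BGT97}. Part (i) complements Maurey's lemma \cite{Pis81}, which allows any polytope but restricts the norm. Some restriction is needed: if $n\ge2r$, then every average of $r$ vertices of $\Delta_n$ has $\ell_1$-distance at least $1$ from the barycenter.

We finish with two examples on the role of the facet width.

\begin{example}\label{exinter}
Corollary \ref{cordich} fails without the width bound. Let $1<\alpha<2$ and $\gamma=\alpha/(\alpha-1)>2$. Let $\MP$ consist of the faces of positive dimension of the polytopes $t\Delta_{n_t}$, where $t=1,2,\dots$ and $n_t=\lfloor t^\gamma\rfloor+1$. By scaling and by Theorem \ref{thmmain} with $w=1$,
\[
\rho^*_{r,d}(t\Delta_{n_t})=\rho^*_{rt,d}(\Delta_{n_t})=\Theta\left(\min\left\{\frac1{rt},\ \frac{t^{\gamma-2}}{r^2}\right\}\right).
\]
The first term decreases with $t$ and the second increases. Both equal $r^{-\alpha}$ at $t=r^{\alpha-1}$, and rounding this value up to an integer costs at most a factor $2$. Hence $\sup_{P\in\MP}\rho_{r,d}(P)=\Theta(r^{-\alpha})$.
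\end{example}

\begin{example}\label{excube}
The upper bound in Theorem \ref{thmheavy} must depend on $w$. For an integer $t\ge1$, the inequalities
\[
0\le x_1\le t,\qquad 0\le x_{i+1}\le x_i+1\quad(i\in[n-1])
\]
define a lattice polytope $P_t$ that is combinatorially a cube, so $s(P_t)=2$. As $t\to\infty$, the vertex set of $P_t/t$ converges to the vertex set of the simplex $1\ge x_1\ge\dots\ge x_n\ge0$. Identity (\ref{schneider}) passes to this limit, and therefore $c(P_t)\to n$.
\end{example}

\section{Concluding remarks}
For bounded facet width, the order of the worst error over the faces of a lattice polytope is determined by its face lattice, and indeed by the single number $s(P)$. This number takes the place of the denominator of a minimizer in \cite{KLS15} and of the dimension in estimates of Shapley--Folkman type.

We have not been able to remove the dependence on $w$ for polytopes with vertices in $\{0,1\}^n$. Examples \ref{exinter} and \ref{excube} are not of this kind. Is $c(P)$ bounded by a function of $s(P)$ for all $0/1$ polytopes? We know no $0/1$ polytope with $c(P)>s(P)-1$.

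The answer is positive for matroid base polytopes, whose facet width is unbounded. A circuit or cocircuit with $m$ elements yields a minor, and hence a face, that is a simplex with $m$ vertices. Lemos and Oxley \cite{LO01} proved that a connected matroid with at least two elements has at most $pq/2$ elements, where $p$ and $q$ are the largest sizes of a circuit and a cocircuit. So a base polytope $P$ is a product of polytopes of dimension less than $s(P)^2/2$. Since (\ref{schneider}) is preserved by products, $c(P)<s(P)^2/2$.

A second open question is whether the dichotomy of Corollary \ref{cortu} holds for every class of compressed polytopes, without closure under faces.

\begin{appendix}
\section{}\label{app}

We show that $\tau^2$ in Theorem \ref{thmtu} cannot be replaced by a function of smaller order. Let $k\ge2$, and order $[k^2+1]\times[k]$ by setting $(i,l)\prec(i',l')$ when $i\le i'$ and $l<l'$. The order polytope $P$ has $w=1$ and $\tau=k+1$. We claim that
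\[
\rho_{r,2}(P)\ge\frac{m}{44r^2},\qquad\text{where } m:=\min\{r,k^2\}.
\]

Put $h_i=\sum_{l}x_{il}$ and $g_i=x_{ik}-x_{i1}$. On $P$ we have $0\le g_i\le1$, and $g_i=0$ forces $x_{i1}=\dots=x_{ik}$. Consider the convex quadratic
\[
f=\sum_{i=1}^m\left(\frac{h_{i+1}-h_i}k-\frac1{2r}\right)^2+\frac1m\sum_{i=1}^{m+1}g_i .
\]
It is nonnegative on $P$ and vanishes at the point with $x_{il}=\min\{i-1,m\}/(2r)$. Thus $\underline f=0$.

Let $x\in P(r)$ and $i\in[m]$. If $g_i=g_{i+1}=0$, then $(h_{i+1}-h_i)/k$ is a multiple of $1/r$, so the $i$-th square is at least $1/(4r^2)$. Otherwise
\[
\frac{g_i+g_{i+1}}{2m}\ge\frac1{2mr}\ge\frac1{2r^2}.
\]
Summing over $i$ gives $f_{P(r)}\ge m/(4r^2)$.

It remains to bound $f$ at a vertex of $P$. There the order relations give $h_{i'}\ge h_i-1$ for $i'>i$. So the nondecreasing sequence $H_i=\max_{j\le i}h_j$ satisfies $H_i-1\le h_i\le H_i\le k$. It follows that $|h_{i+1}-h_i|\le H_{i+1}-H_i+1$, and
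\[
\sum_{i=1}^m(h_{i+1}-h_i)^2\le2k^2+2m\le4k^2.
\]
Hence $\overline f\le8+m/(2r^2)+2\le11$, which proves the claim.
\end{appendix}

\end{document}
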